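# A critical growth exponent for decompositions of nonconvex regularizers over $\ell_q$-balls

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether the accuracy of a nonconvex regularized $M$-estimator depends on how its regularizer is split into a convex and a concave part, when the convex part also defines the side constraint. We answer the question for Gaussian linear regression over $\ell_q$-balls, for convex parts that grow like $|t|^p$ with $1\le p\le2$. In the statistical aspect, we show that for SCAD and MCP the program can be tuned so that all stationary points have the optimal rate, at all noise levels, if and only if $p\le1+q/2$. In the algorithmic aspect, we show that the same exponent governs the proximal gradient method in sufficiently high dimension, and we determine its rate above this exponent up to constants. In particular, under the standard weak-convexity decomposition ($p=2$), no tuning gives a better rate than if the noise were as large as the signal. With the usual tuning and a strong signal, its iterates oscillate forever at a constant distance from the truth. The $\ell_1$ decomposition has neither defect.

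## 1. Introduction

When the dimension $n$ exceeds the sample size $m$, a regression vector $\beta^*$ can be estimated only under structural assumptions. A standard one is soft sparsity, meaning that $\beta^*$ lies in an $\ell_q$-ball with $q\in(0,1]$. The optimal rates for this class are known with noise (Raskutti et al., 2011) and without noise (Foucart et al., 2010). Nonconvex regularizers such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) reduce the bias of the Lasso, but they may create local solutions.

Loh and Wainwright (2015) controlled all stationary points by adding a convex side constraint. Their algorithm builds this constraint from the regularizer plus a quadratic. Li et al. (2019) extended the theory to $\ell_q$-balls and allowed a general decomposition $\mathcal R_\lambda=\mathcal H_\lambda+\mathcal Q_\lambda$ into a convex and a smooth concave part. This leads to the program
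$$
\min_{\beta\in\Omega}\{\mathcal L_m(\beta)+\mathcal R_\lambda(\beta)\},\qquad \Omega:=\{\beta:g(\beta)\le r\},\qquad g:=\mathcal H_\lambda/\lambda. \tag{1}
$$
In their simulations, the choice $\mathcal H_\lambda=\lambda\|\cdot\|_1$ was often more accurate than the quadratic choice.

However, their theorems give the same rate for every decomposition, and the objective in (1) does not depend on the decomposition at all. It is therefore natural to ask whether the decomposition can change the rate once $\lambda$ and $r$ are chosen in the best way, and if so, which decompositions are optimal.

To our knowledge this question has not been studied. Wang et al. (2014) and Feng and Zhang (2019) obtained optimal rates for particular local solutions, and Zhang et al. (2017) exhibited bad local minima for specially constructed designs. Niu (2026) studied how a decomposition changes the trajectory of the difference-of-convex algorithm. The work closest in mechanism concerns convex programs. Adding a quadratic to the $\ell_1$-norm makes the required number of measurements depend on the size of the signal (Lai and Yin, 2013; Bruer et al., 2014), and the descent cone of a constraint controls projected gradient descent (Oymak et al., 2018). These results do not give lower bounds for (1) that hold for every tuning.

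Our purpose is to answer the question for convex parts that grow like $|t|^p$. With noise level $\sigma$, the rate of the squared error turns out to be
$$
R_q\Big(\frac{\sigma^2\log n}{m}\Big)^{1-q/2}+R_q^{2/q}\Big(\frac{\log n}{m}\Big)^{(2-q)/\max\{q,\,2p-2\}}. \tag{2}
$$
The main contributions are as follows. First, we show that all stationary points attain (2) under a suitable tuning. When $p>1+q/2$ and the second term dominates, every tuning that keeps $\beta^*$ feasible leaves a local minimizer with error of this order, up to a logarithmic factor if $p=2$; see Theorem 1. Second, we show that the proximal gradient method reaches (2) at a linear rate. For $p>1+q/2$ and $n$ a sufficiently large power of $m$, we prove a matching lower bound for its iterates from zero, simultaneously for all $\lambda$ and $r$; see Theorem 2. The upper bounds need no relation between the concavity of the regularizer and the curvature of the loss.

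The exponent has a simple explanation. Shrinking a coefficient of size $D$ by an amount $d$ releases about $d(D/\lambda)^{p-1}$ of the radius $r$. Irrelevant covariates can make up the lost fit at an $\ell_1$ cost of about $d\sqrt{m/\log n}$. The side constraint thus protects the estimator only if $\lambda\gtrsim D(\log n/m)^{1/(2p-2)}$. But such a $\lambda$ erases the many small coefficients that an $\ell_q$-ball permits.

Section 2 sets up the problem and Section 3 contains the main results. Section 4 specializes them to SCAD and MCP, and Section 5 concludes. Technical lemmas are proved in the Appendix.

We close this section with some notation. For an index set $S$, the vector $\beta_S$ agrees with $\beta$ on $S$ and vanishes elsewhere. We write $X_j$ for the $j$-th column of $X$, and $X_J$ for the submatrix with columns in $J$. The unit ball of $\ell_\infty$ is $B_\infty$, and $\operatorname{dist}$ is Euclidean distance. We put
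$$
N:=m/\log n,\qquad \|x\|_{(K)}:=\|x\|_2+\|x\|_1/\sqrt K .
$$
Positive constants $c,C$, and those implicit in $\asymp$, $\lesssim$ and $\gtrsim$, may change from line to line. Unless stated otherwise, they depend only on the fixed quantities $\alpha,q,\rho_1,h_1,v,\kappa$ introduced below.

## 2. Problem setup

### 2.1. The model and the benchmark rates

Fix $q\in(0,1]$. We observe $y=X\beta^*+e$, where
$$
\beta^*\in\mathbb B_q(R_q):=\Big\{\beta\in\mathbb R^n:\sum_j|\beta_j|^q\le R_q\Big\}.
$$
The matrix $X\in\mathbb R^{m\times n}$ has independent standard normal entries, and $e\sim\mathcal N(0,\sigma^2\mathbb I_m)$ is independent of $X$. The loss is $\mathcal L_m(\beta)=\|y-X\beta\|_2^2/(2m)$.

We let $m\to\infty$ with $n\ge m^\alpha$ for a fixed $\alpha>1$ and $\log n=m^{o(1)}$. Both $R_q>0$ and $\sigma\ge0$ may depend on $m$. "With high probability" (w.h.p.) means with probability tending to one.

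For $\nu>0$ define
$$
\mathcal E_{\rm stat}:=R_q(\sigma^2/N)^{1-q/2},\qquad \mathcal E_\nu:=R_q^{2/q}N^{-(2-q)/\nu}.
$$
The first quantity is the minimax rate of Raskutti et al. (2011), in the scaling regime considered there. The quantity $\mathcal E_q$ is the order of the least squared error attainable uniformly over $\mathbb B_q(R_q)$ from $m$ noiseless linear measurements (Foucart et al., 2010, Theorem 1.1 and Proposition 1.2). We call $\mathcal E_{\rm stat}+\mathcal E_q$ the *optimal rate*. These two results serve only as benchmarks and are not used in the proofs.

### 2.2. The regularizer and its decompositions

The functions $\mathcal R_\lambda,\mathcal H_\lambda,\mathcal Q_\lambda$ are the sums over coordinates of
$$
\rho_\lambda(t)=\lambda^2\rho_1(t/\lambda),\qquad h_\lambda(t)=\lambda^2h_1(t/\lambda),\qquad q_\lambda=\rho_\lambda-h_\lambda .
$$

**Assumption 1.**

(i) $\rho_1$ is even and continuous, with $\rho_1(0)=0$. It is differentiable on $(0,\infty)$, with $0\le\rho_1'\le1$ and $\rho_1'(0+)=1$.

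(ii) $h_1$ is convex. The function $q_1$ is even, concave and differentiable, $q_1(0)=0$, and $q_1'$ is $\mu$-Lipschitz for some $\mu>0$.

(iii) There is a *growth exponent* $p\in[1,2]$ such that $h_1(t)\asymp t^p$ for $t\ge1$.

Conditions (i) and (ii) already force $h_1$ to grow at least linearly and at most quadratically. We call the regularizer *flat* if $\rho_1$ is constant on $[b,\infty)$ for some $b\ge1$.

**Example 1.** SCAD and MCP are flat. The *quadratic decomposition* $h_1(t)=\rho_1(t)+\mu t^2/2$ of Loh and Wainwright (2015) has $p=2$. The *$\ell_1$ decomposition* $h_1(t)=|t|$ used by Li et al. (2019) has $p=1$. Every intermediate exponent occurs, for instance with $h_1(t)=|t|+(1+t^2)^{p/2}-1$.

### 2.3. The proximal gradient method

For $r>0$ and a fixed step size $1/v$, the iteration of Li et al. (2019) is
$$
\beta^{t+1}=\arg\min_{\beta\in\Omega}\Big\{\langle\nabla\mathcal L_m(\beta^t)+\nabla\mathcal Q_\lambda(\beta^t),\beta\rangle+\frac v2\|\beta-\beta^t\|_2^2+\mathcal H_\lambda(\beta)\Big\}. \tag{3}
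$$
For the quadratic decomposition, this is the algorithm of Loh and Wainwright (2015).

A point $\tilde\beta\in\Omega$ is *stationary* if some $\xi\in\partial\mathcal H_\lambda(\tilde\beta)$ satisfies
$$
\langle\nabla\mathcal L_m(\tilde\beta)+\nabla\mathcal Q_\lambda(\tilde\beta)+\xi,\beta-\tilde\beta\rangle\ge0\quad\text{for all }\beta\in\Omega .
$$
Local minimizers of (1) are stationary. For every $v>0$, the stationary points are exactly the fixed points of (3).

We write $\bar X:=X/\sqrt m$ and $u^t:=(y-X\beta^t)/\sqrt m$, so that $-\nabla\mathcal L_m(\beta^t)=\bar X^\top u^t$.

## 3. Main results

We begin with four lemmas that are used in both theorems.

**Lemma 1.** *One has $\partial h_\lambda(0)=[-\lambda,\lambda]$ and, for $t>0$,*
$$
\lambda\le h_\lambda'(t)\le\lambda+\mu t,\qquad |q_\lambda'(t)|\le\mu t,\qquad \max\{0,\lambda-\mu t\}\le\rho_\lambda'(t)\le\lambda . \tag{4}
$$
*Moreover,*
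$$
h_\lambda(t)\ge c\lambda^{2-p}t^p\quad(t>0),\qquad h_\lambda(t)\asymp th_\lambda'(t)\asymp\lambda^{2-p}t^p\quad(t\ge\lambda). \tag{5}
$$
*At each step of (3) there are $\Lambda\ge1$ and $\xi\in\partial\mathcal H_\lambda(\beta^{t+1})$ such that*
$$
-\nabla\mathcal L_m(\beta^t)=v(\beta^{t+1}-\beta^t)+\nabla\mathcal Q_\lambda(\beta^t)+\Lambda\xi, \tag{6}
$$
*and $g(\beta^{t+1})=r$ if $\Lambda>1$.*

*Proof.* Since $q_\lambda'(0)=0$, we have $-\mu t\le q_\lambda'(t)\le0$ and $h_\lambda'(0+)=\lambda$. Convexity of $h_\lambda$ and the identity $\rho_\lambda'=h_\lambda'+q_\lambda'$ give (4). For (5), use Assumption 1(iii), the bound $h_\lambda(t)\ge\lambda t$, and $h_\lambda(t)\le th_\lambda'(t)\le h_\lambda(2t)$.

Finally, $g(0)<r$, so Slater's condition holds in (3). Equation (6) is the optimality condition, with $\Lambda-1$ the multiplier of the constraint $\mathcal H_\lambda\le\lambda r$. ∎

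The next three lemmas are proved in the Appendix. The first collects properties of the design. Its part (b) is a counting form of the quotient property of Gaussian matrices (cf. Wojtaszczyk, 2010).

**Lemma 2.** *Fix $\delta,\eta\in(0,1)$, and let $J$ be a deterministic index set with $|J|\ge n/2$. There are constants $c_\delta,c_\eta\in(0,1]$ and numbers $\theta_0>\theta_1$ with*
$$
\theta_0\asymp\theta_1\asymp N^{-1/2},\qquad \theta_0-\theta_1\asymp N^{-1/2}/\log n,
$$
*such that the following hold w.h.p.*

*(a) $\|e\|_2\le2\sigma\sqrt m$ and $\|X^\top e\|_\infty/m\le4\sigma/\sqrt N$. With $K=\lfloor c_\delta N\rfloor$, every $K$-sparse $x$ satisfies $\|\bar Xx\|_2\le2\|x\|_2$, and*
$$
|\langle x,(\bar X^\top\bar X-\mathbb I_n)x'\rangle|\le\delta\|x\|_{(K)}\|x'\|_{(K)}\quad\text{for all }x,x'.
$$

*(b) For every $u\in\mathbb R^m$, at least $n^\eta$ indices $j$ satisfy $|\langle\bar X_j,u\rangle|\ge c_\eta\|u\|_2/\sqrt N$.*

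*(c) For every $u\in\mathbb R^m$ and every $w$ that vanishes outside $J$,*
$$
\operatorname{dist}(\bar X_J^\top u,\ \theta_0\|u\|_2B_\infty)\ge\|u\|_2,\qquad \|\bar Xw\|_2\le\theta_1\|w\|_1+C\|w\|_2 .
$$

The upper bounds come from a deterministic statement, valid for any quadratic loss.

**Lemma 3.** *Let $\Sigma$ be symmetric with eigenvalues in $[\gamma,\bar\gamma]\subset(0,\infty)$, and let $v\ge\max\{\bar\gamma,\mu-\gamma\}^2/\gamma$. There are $\delta,c_1,\vartheta\in(0,1)$ and $C$, depending only on $\gamma,\bar\gamma,\mu,v,h_1$, with the following property. Suppose that $\mathcal L_m$ is quadratic with Hessian $\hat\Gamma$, that $\beta^*\in\mathbb B_q(R_q)$, and that for some $K\ge1$,*
$$
|\langle x,(\hat\Gamma-\Sigma)x'\rangle|\le\delta\|x\|_{(K)}\|x'\|_{(K)}\ \text{ for all }x,x',\qquad \|\nabla\mathcal L_m(\beta^*)\|_\infty\le c_1\lambda,
$$
$$
R_q\lambda^{-q}\le K,\qquad \sum_{j:|\beta_j^*|>\lambda}|\beta_j^*/\lambda|^{2p-2}\le K,\qquad 0\le r-g(\beta^*)\le\lambda K. \tag{7}
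$$
*Then for every $\beta^0\in\Omega$ and $t\ge0$,*
$$
\|\beta^t-\beta^*\|_2^2\le C\vartheta^t\big(\|\beta^0-\beta^*\|_2^2+\lambda^2K\big)+CR_q\lambda^{2-q}.
$$

The lower bounds use vectors with one large coefficient and many small ones. With $D=(R_q/2)^{1/q}$ and $0<a\le D$, put
$$
k:=\lfloor(D/a)^q\rfloor,\qquad \beta^{(a)}:=(D,\underbrace{a,\dots,a}_{k},0,\dots,0).
$$
Then $\beta^{(a)}\in\mathbb B_q(R_q)$ and
$$
R_qa^{2-q}/4\le ka^2\le D^2. \tag{8}
$$

**Lemma 4.** *Fix $v>0$. There is $C_2\ge1$ with the following property. Let $\beta^*=\beta^{(a)}$ with $k\le N/\log^2n$. Then w.h.p., for all $\lambda\ge C_2(a+\sigma/\sqrt N)$, all $r>0$ and all $\beta^0\in\Omega$, at least one of any four consecutive iterates satisfies*
$$
\|\beta^t-\beta^*\|_2>a\sqrt k/2 .
$$
*In particular, every stationary point satisfies this inequality.*

### 3.1. Statistical results

We allow the radius to exceed $g(\beta^*)$ by a fixed factor $\kappa\ge1$. The simulations of Li et al. (2019) use $\kappa=1.1$. Define
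$$
\nu:=\max\{q,2p-2\}\ \text{ if }\kappa=1,\qquad \nu:=p\ \text{ if }\kappa>1. \tag{9}
$$
In both cases $\max\{q,2p-2\}\le\nu\le p$. For a sufficiently large constant $C_1$, consider the tuning
$$
\lambda\ge C_1\big(\sigma N^{-1/2}+R_q^{1/q}N^{-1/\nu}\big),\qquad g(\beta^*)\le r\le\kappa g(\beta^*). \tag{10}
$$
For the smallest such $\lambda$, one has $R_q\lambda^{2-q}\asymp\mathcal E_{\rm stat}+\mathcal E_\nu$.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) W.h.p., for all $\beta^*\in\mathbb B_q(R_q)$ and all $(\lambda,r)$ satisfying (10), every stationary point of (1) satisfies*
$$
\|\tilde\beta-\beta^*\|_2^2\le CR_q\lambda^{2-q}.
$$

*(ii) Suppose that the regularizer is flat and $\nu>q$. Put $L=\log n$ if $\nu<p$ and $L=1$ if $\nu=p$, and let*
$$
\underline{\mathcal E}:=R_q^{2/q}(L/m)^{(2-q)/\nu}.
$$
*There is $c>0$ such that, if $\mathcal E_{\rm stat}\le c\,\underline{\mathcal E}$, some deterministic $\beta^*\in\mathbb B_q(R_q)$ has the following property. W.h.p., for every $\lambda>0$ and every $r\ge\kappa g(\beta^*)$, program (1) has a local minimizer with*
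$$
\|\tilde\beta-\beta^*\|_2^2\ge c\,\underline{\mathcal E}.
$$

Part (ii) needs an interpolating vector whose nonzero entries all have the same order. Its construction is deferred to the Appendix.

**Lemma 5.** *Let $L\in\{1,\log n\}$, let $J$ be deterministic with $|J|\ge n/2$, and let $w\ne0$ be a random vector in $\mathbb R^m$ independent of $X_J$. W.h.p. there is $z$ with $Xz=w$ that has at most $Cm$ nonzero entries, all in $J$, and these satisfy*
$$
c_*\le\frac{m\sqrt L\,|z_j|}{\|w\|_2}\le C .
$$
*Here $c_*\le1$ and $C$ depend only on $\alpha$.*

*Proof of Theorem 1.* (i) We apply Lemma 3 with $\Sigma=\mathbb I_n$, $v=\max\{1,\mu-1\}^2$, and $K$ from Lemma 2(a). The gradient condition holds for large $C_1$, because $\|\nabla\mathcal L_m(\beta^*)\|_\infty\le4\lambda/C_1$.

Put $x=R_q^{1/q}/\lambda$, so that $x^\nu\le N/C_1^\nu$. Since $\nu\ge\max\{q,2p-2\}$,
$$
R_q\lambda^{-q}=x^q\le1+x^\nu,\qquad \sum_{|\beta_j^*|>\lambda}|\beta_j^*/\lambda|^{2p-2}\le\sum_j|\beta_j^*/\lambda|^\nu\le x^\nu .
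$$
If $\kappa=1$, then $r=g(\beta^*)$. If $\kappa>1$, then (4) and (5) give
$$
r-g(\beta^*)\le C\big(\|\beta^*\|_1+\lambda^{1-p}\|\beta^*\|_p^p\big)\le C\lambda(1+x^\nu).
$$
Thus (7) holds when $C_1$ and $m$ are large. Take $\beta^0=\tilde\beta$ in Lemma 3 and let $t\to\infty$.

(ii) Let $c_0\le1/2$ be a small constant, fixed below, and let $C_2$ be given by Lemma 4 with $v=1$. Set
$$
s=c_0D(L/m)^{1/\nu},\qquad d=s\sqrt{mL},\qquad \lambda_0=\frac{c_*s}{4b},\qquad a=\frac{\lambda_0}{2C_2},\qquad \beta^*=\beta^{(a)}.
$$
If $\nu=p$, then $d\le c_0D$. If $\nu<p$, then $\nu<2$ and $d=o(D)$. Hence $d\le D/2$ for large $m$.

Since $k\asymp(m/L)^{q/\nu}$ and $q<\nu$, we also have $k\le N/\log^2n$ for large $m$. For small $c$, the hypothesis on $\mathcal E_{\rm stat}$ gives $\sigma\le a\sqrt N$. By (8), it suffices to find a local minimizer at distance at least $a\sqrt k/2$ from $\beta^*$.

If $\lambda\ge\lambda_0$, Lemma 4 shows that a global minimizer has this property.

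Now let $\lambda<\lambda_0$. Put $J=\{k+2,\dots,n\}$ and $w=y-(D-d)X_1$. The vector $w$ is independent of $X_J$. Its entries are independent centered normal variables with variance $d^2+ka^2+\sigma^2\in[d^2,3d^2]$. Hence w.h.p. $d/2\le\|w\|_2/\sqrt m\le2d$. Lemma 5 then gives $z$ with $Xz=w$ whose nonzero entries have absolute values in $[c_*s/2,Cs]$. Let
$$
\tilde\beta=(D-d,0,\dots,0)+z .
$$
This vector does not depend on $(\lambda,r)$. It has zero loss, and each of its nonzero entries exceeds $b\lambda$ in absolute value. By flatness, it is a local minimizer of $\mathcal L_m+\mathcal R_\lambda$ on $\mathbb R^n$. It vanishes on the $k$ small coordinates of $\beta^*$, so $\|\tilde\beta-\beta^*\|_2\ge a\sqrt k$.

It remains to check feasibility. By convexity of $h_\lambda$ and (5),
$$
\mathcal H_\lambda(\tilde\beta)\le\big(1-d/D+Cm(s/D)^p\big)h_\lambda(D),
$$
with $C$ independent of $c_0$. If $\kappa>1$, then $m(s/D)^p=c_0^p$. If $\kappa=1$, then $\nu=2p-2>0$ and $m(s/D)^p=c_0^{p-1}d/D$. In either case a small $c_0$ gives $\mathcal H_\lambda(\tilde\beta)\le\kappa h_\lambda(D)\le\lambda r$. ∎

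**Remark 1.** (i) Take $\kappa=1$. If $p\le1+q/2$, then $\nu=q$, and all stationary points attain the optimal rate at every noise level. If $p>1+q/2$, the regularizer is flat and $\sigma=0$, then every tuning that keeps $\beta^*$ feasible misses the optimal rate by a power of $m$. Thus $1+q/2$ is the critical exponent.

(ii) One has $\underline{\mathcal E}=\mathcal E_\nu$ when $\nu<p$. When $\nu=p$, the upper and lower bounds differ by the factor $(\log n)^{(2-q)/p}$, which we have not removed.

(iii) If the radius exceeds $g(\beta^*)$ by a constant factor, then $\nu=p$. At low noise, every $p>1$ is then polynomially worse than $p=1$.

### 3.2. Algorithmic results

A bad local minimizer need not be found by an algorithm. The next result shows that iteration (3), started at zero, nevertheless suffers the same loss. It does not require flatness, and it has no logarithmic gap.

**Theorem 2.** *Suppose that Assumption 1 holds.*

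*(i) Fix $v\ge\max\{1,\mu-1\}^2$. There is a constant $\vartheta\in(0,1)$ such that w.h.p., for all $\beta^*\in\mathbb B_q(R_q)$, all $(\lambda,r)$ satisfying (10), all $\beta^0\in\Omega$ and all $t\ge0$,*
$$
\|\beta^t-\beta^*\|_2^2\le C\vartheta^t\big(\|\beta^0-\beta^*\|_2^2+\lambda^2N\big)+CR_q\lambda^{2-q}.
$$

*(ii) Fix any $v>0$, and suppose that $p>1+q/2$ and $\alpha>1/(p-1)$. There is $c>0$ such that, if $\mathcal E_{\rm stat}\le c\,\mathcal E_{2p-2}$, some deterministic $\beta^*\in\mathbb B_q(R_q)$ has the following property. W.h.p., the iterates started at $\beta^0=0$ satisfy*
$$
\inf_{\lambda>0,\ r>0}\ \limsup_{t\to\infty}\|\beta^t-\beta^*\|_2^2\ge c\,\mathcal E_{2p-2}.
$$

**Remark 2.** (i) The infimum is taken after the data are drawn. Hence the bound applies to cross-validation, and even to a tuning rule that knows $\beta^*$. It matches part (i) with $\kappa=1$. When $\mathcal E_{\rm stat}>c\,\mathcal E_{2p-2}$, part (i) already gives the rate $\mathcal E_{\rm stat}$.

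(ii) For $p=2$, the condition on $\alpha$ is the standing assumption $\alpha>1$. The condition $\alpha\ge2/q$ covers all $p>1+q/2$.

The proof rests on the following lemma, which describes the iteration when $\lambda$ is small. It is proved in the Appendix.

**Lemma 6.** *Fix $v>0$, and suppose that $p>1$ and $\alpha>1/(p-1)$. There is $c_3\in(0,1)$ such that w.h.p. the following holds for all $\beta^*\neq0$ and $y$ for which $D:=\|\beta^*\|_\infty$ satisfies*
$$
\|\beta^*\|_2\le2D,\qquad D/2\le\|y\|_2/\sqrt m\le4D .
$$
*For all $\lambda\le c_3DN^{-1/(2p-2)}$ and all $r>0$, the iterates started at zero satisfy*
$$
\|\beta^t-\beta^*\|_2>D/2\quad\text{for every }t\ge0 .
$$
*If also $r\ge g(\beta^*)$, then $\|u^t\|_2\ge D/2$ and $\langle u^t,u^{t+1}\rangle<0$ for every $t$. In particular, the iterates do not converge.*

*Proof of Theorem 2.* Part (i) follows from Lemma 3, whose hypotheses are verified as in the proof of Theorem 1(i).

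For (ii), let $D=(R_q/2)^{1/q}$ and set
$$
\lambda_0=c_3DN^{-1/(2p-2)},\qquad a=\lambda_0/(2C_2),\qquad\beta^*=\beta^{(a)} .
$$
Since $q<2p-2$, we have $k\asymp N^{q/(2p-2)}=o(N/\log^2n)$. For small $c$, the hypothesis gives $\sigma\le a\sqrt N\le D$. By (8), $\|\beta^*\|_2^2\le2D^2$, and the entries of $y$ have variance in $[D^2,3D^2]$. Thus Lemmas 4 and 6 both apply w.h.p.

If $\lambda\le\lambda_0$, Lemma 6 shows that every iterate has error greater than $D/2\ge a\sqrt k/2$. If $\lambda>\lambda_0$, Lemma 4 shows that infinitely many iterates have error greater than $a\sqrt k/2$. By (8), $ka^2\gtrsim\mathcal E_{2p-2}$. ∎

## 4. Consequences for SCAD and MCP

We now compare the two decompositions in Example 1. The value $v=2$ and the shape parameters used by Li et al. (2019) satisfy the hypothesis of Theorem 2(i). With $\lambda$ chosen in the best way, the worst-case limiting squared error of (3) from zero is as follows.

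| Decomposition | Radius | Squared error |
|---|---|---|
| $\ell_1$ | $r=g(\beta^*)$ | $\lesssim\mathcal E_{\rm stat}+R_q^{2/q}N^{-(2-q)/q}$ |
| $\ell_1$ | $r=1.1\,g(\beta^*)$ | $\lesssim\mathcal E_{\rm stat}+R_q^{2/q}N^{-(2-q)}$ |
| quadratic | best $r>0$ | $\asymp R_q^{2/q}N^{-(2-q)/2}$ whenever $\sigma\le cR_q^{1/q}$ |

For $R_q^{1/q}N^{-1/2}\le\sigma\le cR_q^{1/q}$, the $\ell_1$ decomposition therefore attains $\mathcal E_{\rm stat}$ even with an inexact radius. In the same range, the quadratic decomposition loses a factor of order $(R_q^{1/q}/\sigma)^{2-q}$ under its best tuning.

Under the usual tuning the difference is larger. Take the signal $\beta_j^*=\pm5j^{-2}$ of Li et al. (2019), with clean covariates. Let $r=1.1\,g(\beta^*)$ and $\lambda=2C_1\sigma\sqrt{\log n/m}$, where $\sigma>0$ is a small fixed constant. By Theorem 2(i), the limiting error under the $\ell_1$ decomposition tends to zero. By Lemma 6, w.h.p. the iterates under the quadratic decomposition never come within distance $5/2$ of $\beta^*$.

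This does not conflict with the earlier guarantees. They assume $\lambda\gtrsim N^{-1/2}$ and $\lambda r\lesssim1$, whatever the noise level. For the quadratic decomposition, $\lambda r\ge\mu\|\beta^*\|_2^2/2$. Their assumptions thus force $\lambda\gtrsim\|\beta^*\|_2N^{-1/2}$, and Lemma 6 shows that this implicit restriction cannot be dropped.

## 5. Conclusion

We have shown that the decomposition of a nonconvex regularizer affects the rate of the side-constrained estimator. Over $\ell_q$-balls, the optimal rate is attained at all noise levels exactly when the growth exponent of the convex part is at most $1+q/2$. This justifies the preference of Li et al. (2019) for the $\ell_1$ decomposition, in a setting where the advantage is a power of the sample size.

The lower bounds concern clean isotropic Gaussian designs, so they do not describe the finite-sample experiments of that paper on corrupted covariates. Theorem 2(ii) concerns a fixed step size and a fixed $\lambda$. It does not cover path-following methods such as that of Wang et al. (2014).

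## Appendix

### Proof of Lemma 2

(a) The bounds on $e$ are standard Gaussian tail bounds. For small $c_\delta$, the restricted isometry constant of $\bar X$ of order $2K$ is at most $\delta$ w.h.p. (Baraniuk et al., 2008). This gives the bound for sparse vectors.

Split $x$ into blocks of $K$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|x\|_{(K)}$. Do the same for $x'$, and apply the isometry bound to each pair of blocks. This proves the bilinear inequality.

For the other parts we use the following fact, whose proof is an argument of Schechtman (1989). Let $G$ be a standard Gaussian matrix with at most $m$ rows, let $Z$ be a standard Gaussian vector, and let $F$ be $1$-Lipschitz. Then, for an absolute constant $C_0$, w.h.p.
$$
\sup_{\|x\|_2=1}|F(G^\top x)-\mathbb EF(Z)|\le C_0\sqrt m. \tag{11}
$$
Indeed, for unit vectors $x,x'$, the vectors $G^\top(x+x')$ and $G^\top(x-x')$ are independent. Given the first, $F(G^\top x)-F(G^\top x')$ is an odd, $\|x-x'\|_2$-Lipschitz function of a standard Gaussian vector. The process therefore has sub-Gaussian increments. Dudley's inequality in tail form (Vershynin, 2018, Theorem 8.1.6), together with Gaussian concentration at one point, gives (11).

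Since $\operatorname{Var}F(Z)\le1$, we also have $0\le(\mathbb EF(Z)^2)^{1/2}-\mathbb EF(Z)\le1$ when $F\ge0$.

(b) We may assume $\eta>1/\alpha$. Take $\tau=\sqrt{(1-\eta)\log n}$ and
$$
F(z)^2=\sum_{j=1}^n\min\{(|z_j|-\tau)_+,1\}^2 .
$$
Then $\mathbb EF(Z)^2\ge n\,\mathbb P(|Z_1|>\tau+1)=n^{(1+\eta)/2-o(1)}$, which is of larger order than $n^\eta\ge m$. By (11), $F(X^\top x)^2\ge n^\eta$ for all unit $x$. Since $F(z)^2\le\#\{j:|z_j|>\tau\}$, the claim follows.

(c) On $\mathbb R^{J}$, let $F_\tau(z)=\operatorname{dist}(z,\tau B_\infty)$. For $\tau\ge1$,
$$
f(\tau)^2:=\mathbb EF_\tau(Z)^2=|J|\,\mathbb E(|Z_1|-\tau)_+^2\asymp|J|\,\tau^{-3}\exp(-\tau^2/2).
$$
Choose $\tau_0$ with $f(\tau_0)=(C_0+2)\sqrt m$. Since $1/n\le m/|J|\le2n^{1/\alpha-1}$, we have $\tau_0\asymp\sqrt{\log n}$. For $\tau_1=\tau_0-1/\tau_0$, we have $f(\tau_1)\le C\sqrt m$. By (11), all unit $x$ satisfy
$$
F_{\tau_0}(X_J^\top x)\ge\sqrt m,\qquad F_{\tau_1}(X_J^\top x)\le C\sqrt m .
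$$
Set $\theta_i=\tau_i/\sqrt m$. The first inequality is the first claim. By the second, $\bar X_J^\top x$ is the sum of a vector in $\theta_1B_\infty$ and a vector of Euclidean norm at most $C$. Hence $\langle x,\bar Xw\rangle\le\theta_1\|w\|_1+C\|w\|_2$ for all unit $x$. ∎

### Proof of Lemma 3

We truncate $\beta^*$ as in Negahban et al. (2012). Let $S=\{j:|\beta_j^*|>\lambda\}$, $\beta^\circ=\beta_S^*$ and $\varepsilon^2=R_q\lambda^{2-q}\le\lambda^2K$. Then
$$
\lambda\sqrt{|S|}\le\varepsilon,\qquad\|\beta_{S^c}^*\|_2\le\varepsilon,\qquad\lambda\|\beta_{S^c}^*\|_1\le\varepsilon^2,\qquad\|\beta_{S^c}^*\|_{(K)}\le2\varepsilon .
$$

*Step 1: feasible points.* Let $\beta\in\Omega$ and $\Delta=\beta-\beta^\circ$. By (4), $\mathcal H_\lambda(\beta_{S^c}^*)\le(1+\mu)\varepsilon^2$. Hence (7) gives $\mathcal H_\lambda(\beta)\le\mathcal H_\lambda(\beta^\circ)+C\lambda^2K$. On the other hand, convexity on $S$, together with (4), (5) and (7), gives
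$$
\mathcal H_\lambda(\beta)\ge\mathcal H_\lambda(\beta^\circ)-C\lambda\sqrt K\|\Delta\|_2+\lambda\|\Delta_{S^c}\|_1 .
$$
Since $|S|\le K$, it follows that $\|\Delta\|_1\le C(\sqrt K\|\Delta\|_2+\lambda K)$.

Put $V(\Delta)=\|\Delta\|_2^2+\lambda\|\Delta\|_1$. Multiplying the last bound by $\|\Delta\|_1/K$, and separately by $\lambda$, and using Young's inequality, we obtain
$$
\|\Delta\|_{(K)}^2\le C_4V(\Delta),\qquad V(\Delta)\le C(\|\Delta\|_2^2+\lambda^2K). \tag{12}
$$

*Step 2: one iteration.* Write $\Delta=\beta^t-\beta^\circ$, $\Delta'=\beta^{t+1}-\beta^\circ$ and $d=\Delta'-\Delta$. Let $V=V(\Delta)$ and $V'=V(\Delta')$. There is a diagonal matrix $M$ with entries in $[0,\mu]$ such that $\nabla\mathcal Q_\lambda(\beta^t)=\nabla\mathcal Q_\lambda(\beta^{t+1})+Md$. With $\zeta=\xi+\nabla\mathcal Q_\lambda(\beta^{t+1})$, equation (6) reads
$$
(vd+Md+\Sigma\Delta)+\zeta+(\Lambda-1)\xi=-\nabla\mathcal L_m(\beta^*)-(\hat\Gamma-\Sigma)\Delta+\hat\Gamma\beta_{S^c}^* . \tag{13}
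$$
We take the inner product with $\Delta'$ and bound the three terms on the left.

First, $\|M-\Sigma\|_{\rm op}\le\max\{\bar\gamma,\mu-\gamma\}\le\sqrt{v\gamma}$. Therefore
$$
\begin{aligned}
\langle vd+Md+\Sigma\Delta,\Delta'\rangle
&=\tfrac v2\big(\|\Delta'\|_2^2-\|\Delta\|_2^2+\|d\|_2^2\big)+\langle(M-\Sigma)d,\Delta'\rangle+\langle\Sigma\Delta',\Delta'\rangle\\
&\ge\tfrac v2\big(\|\Delta'\|_2^2-\|\Delta\|_2^2\big)+\tfrac\gamma2\|\Delta'\|_2^2 .
\end{aligned}
$$

Second, let $\chi=\min\{1,\gamma/(4\mu)\}$. By (4), $|\zeta_j|\le\lambda$ for all $j$. For $j\notin S$, the product $\zeta_j\Delta_j'$ is nonnegative and at least $\lambda|\Delta_j'|-\mu|\Delta_j'|^2$. It is therefore at least $\chi$ times the latter quantity. Hence
$$
\langle\zeta,\Delta'\rangle\ge\chi\lambda\|\Delta'\|_1-\tfrac\gamma4\|\Delta'\|_2^2-2\varepsilon\|\Delta'\|_2 .
$$

Third, if $\Lambda>1$, then $\langle\xi,\Delta'\rangle\ge\lambda r-\mathcal H_\lambda(\beta^\circ)\ge0$.

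By the hypotheses and (12), the right side of (13) contributes at most
$$
c_1\lambda\|\Delta'\|_1+\delta C_4\sqrt{VV'}+C\varepsilon\sqrt{V'}.
$$
Choose $c_1=\chi/2$, $\varrho=\min\{\gamma/4,\chi/2\}$ and $\delta\le\varrho/(2C_4)$. Combining the bounds and using Young's inequality,
$$
\tfrac v2\|\Delta'\|_2^2+\tfrac\varrho2V'\le\tfrac v2\|\Delta\|_2^2+\tfrac\varrho4V+C\varepsilon^2 .
$$

*Step 3: contraction.* Let $W_t=\frac v2\|\Delta\|_2^2+\frac\varrho2V$. Since $W_t\le\frac{v+\varrho}2V$, the last inequality gives
$$
W_{t+1}\le\vartheta W_t+C\varepsilon^2,\qquad\vartheta=1-\frac{\varrho}{2(v+\varrho)} .
$$
Iterate this inequality, bound $W_0$ by (12), and use $\|\beta^\circ-\beta^*\|_2\le\varepsilon$. ∎

### Proof of Lemma 4

Let $I=\{2,\dots,k+1\}$ and $J=\{k+2,\dots,n\}$. We work on the event of Lemma 2 with $\delta=1/2$; note that $k+1\le K$ for large $m$. Put $\varepsilon=a\sqrt k/2$. The hypotheses give
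$$
\sigma+\varepsilon\log n\le\lambda\sqrt N/C_2 . \tag{14}
$$
The constants $c,C$ below do not depend on $C_2$. Suppose, for a contradiction, that $\|\beta^t-\beta^*\|_2\le\varepsilon$ for $t_0\le t\le t_0+3$.

*Step 1: the multiplier.* Let $t\in\{t_0,t_0+1\}$, and write $\omega=\|u^t\|_2$ and $w=\beta_J^{t+1}$. Both $w$ and $\beta_J^t$ have norm at most $\varepsilon$. By (4) and (6),
$$
\operatorname{dist}(\bar X_J^\top u^t,\Lambda\lambda B_\infty)\le(2v+\mu+\Lambda\mu)\varepsilon\le C\Lambda\varepsilon .
$$
If $\Lambda\lambda<\theta_0\omega$, then $\omega>0$, and Lemma 2(c) and (14) yield
$$
\omega\le C\Lambda\varepsilon\le C\omega\theta_0\varepsilon/\lambda\le C\omega/C_2 .
$$
This is impossible for large $C_2$. Hence $\Lambda\lambda\ge\theta_0\omega$.

*Step 2: the fitted values.* Take the inner product of (6) with $w$. By (4) and Lemma 2(c),
$$
\Lambda\lambda\|w\|_1-C\varepsilon^2\le\langle u^t,\bar Xw\rangle\le\omega(\theta_1\|w\|_1+C\varepsilon).
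$$
Thus $(\Lambda\lambda-\theta_1\omega)\|w\|_1\le C\varepsilon(\omega+\varepsilon)$.

If $\theta_1\omega\le\lambda/2$, then $\Lambda\lambda-\theta_1\omega\ge\lambda/2$ and $\omega+\varepsilon\le C\lambda\sqrt N$. So $\|w\|_1\le C\varepsilon\sqrt N$.

Otherwise $\omega\ge c\varepsilon$, and $\Lambda\lambda-\theta_1\omega\ge(\theta_0-\theta_1)\omega$ by Step 1. So $\|w\|_1\le C\varepsilon\sqrt N\log n$.

Apply Lemma 2(c) on $J$ and Lemma 2(a) on its complement. This gives
$$
\|\bar X(\beta^{t+1}-\beta^*)\|_2\le
\begin{cases}
C\varepsilon&\text{if }\theta_1\|u^t\|_2\le\lambda/2,\\
C\varepsilon\log n&\text{in all cases.}
\end{cases} \tag{15}
$$

*Step 3: the small coordinates.* By (14), and (15) at $t=t_0$,
$$
\|u^{t_0+1}\|_2\le2\sigma+C\varepsilon\log n\le C\lambda\sqrt N/C_2 .
$$
For large $C_2$, the first case of (15) therefore applies at $t=t_0+1$. With Lemma 2(a), this gives
$$
\|\bar X_I^\top u^{t_0+2}\|_2\le4\sigma\sqrt{k/N}+C\varepsilon .
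$$
The vector $\beta^{t_0+3}$ vanishes on at most $k/4$ indices of $I$. So the subgradient in (6) at $t=t_0+2$ satisfies $\|\xi_I\|_2\ge\lambda\sqrt k/2$. Restricting (6) to $I$, we obtain
$$
\lambda\sqrt k/2\le4\sigma\sqrt{k/N}+C\varepsilon+2v\varepsilon+\mu(a\sqrt k+\varepsilon)\le C\sqrt k\,(a+\sigma/\sqrt N).
$$
This contradicts the hypothesis on $\lambda$ when $C_2$ is large. The last assertion of the lemma follows by starting the iteration at a stationary point. ∎

### Proof of Lemma 5

Condition on $w$ and put $\hat w=w/\|w\|_2$. For $j\in J$, choose a sign $\epsilon_j$ such that
$$
\epsilon_jX_j=t_j\hat w+G_j,\qquad t_j\ge0,\qquad G_j\perp\hat w .
$$
The $t_j$ are absolute values of independent standard normal variables. The $G_j$ are independent standard Gaussian vectors in $\hat w^\perp$, and they are independent of all the $t_j$.

Let $M$ be a large absolute integer. If $L=1$, let $P$ consist of the first $Mm$ indices of $J$. If $L=\log n$, let $P$ consist of the $Mm$ indices with the largest $t_j$.

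In both cases $\sum_{j\in P}t_j\asymp m\sqrt L$ w.h.p. For $L=1$ this is the law of large numbers. For $L=\log n$, fix $\eta\in(1/\alpha,1)$. W.h.p. all the $t_j$ are at most $2\sqrt{\log n}$, and by a binomial tail bound at least $n^\eta\ge Mm$ of them exceed $\sqrt{(1-\eta)\log n}$.

The matrix $G=(G_j)_{j\in P}$ is still standard Gaussian on $\hat w^\perp$. W.h.p., $\|G\mathbf 1\|_2\le2m\sqrt M$. Apply (11) to $F=\|\cdot\|_1/\sqrt{Mm}$. For large $M$, every unit $x\in\hat w^\perp$ satisfies
$$
\|G^\top x\|_1\ge\sqrt{2/\pi}\,Mm-C_0m\sqrt M\ge4m\sqrt M .
$$
Consequently
$$
\min_{\zeta\in[1,3]^P}\langle x,G\zeta\rangle=2\langle x,G\mathbf 1\rangle-\|G^\top x\|_1\le0 .
$$
The origin thus cannot be strictly separated from the compact convex set $G[1,3]^P$. Hence $G\zeta=0$ for some $\zeta\in[1,3]^P$. Define $z_j=0$ outside $P$, and
$$
z_j=\frac{\epsilon_j\zeta_j\|w\|_2}{\sum_{i\in P}t_i\zeta_i}\qquad(j\in P).
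$$
This vector has the required properties. ∎

### Proof of Lemma 6

Fix $\eta$ with $1/(\alpha(p-1))<\eta<1$, and work on the event of Lemma 2. Let $A\ge1$ be a large constant. The constants $c,C,c_4,C_5$ below do not depend on $A$. Put
$$
x=(A\sqrt N)^{1/(p-1)},\qquad c_3=\tfrac12A^{-1/(p-1)} .
$$
Then $\lambda\le D/(2x)$, $x\ge x^{p-1}=A\sqrt N$, and $x^2=o(n^\eta)$.

Define $T>0$ by $h_\lambda(T)=\lambda r$. Every $\beta\in\Omega$ has $\|\beta\|_\infty\le T$. If $T<D/2$, the first claim is immediate, and the second is vacuous because $r<g(\beta^*)$.

So assume $T\ge D/2$. Then $T/x\ge\lambda$, and (5) gives
$$
\|\beta\|_2\le\|\beta\|_p\le CT\qquad(\beta\in\Omega). \tag{16}
$$
We prove by induction that
$$
\|u^t\|_2\ge\max\{\|\beta^t\|_2,\ D/2\}. \tag{17}
$$
This holds at $t=0$. Assume it at time $t$, and write $\beta=\beta^t$, $\beta'=\beta^{t+1}$, $u=u^t$ and $\omega=\|u\|_2$.

*Step 1: a feasible vector aligned with the residual.* Choose $\lceil c_4x^p\rceil$ of the indices provided by Lemma 2(b). On these indices let $w_j=(T/x)\operatorname{sign}\langle\bar X_j,u\rangle$, and elsewhere let $w_j=0$. By (5), a small constant $c_4\le1/2$ gives $\mathcal H_\lambda(w)\le h_\lambda(T)$ for large $m$. Thus
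$$
w\in\Omega,\qquad\|w\|_2\le T,\qquad\|w\|_1\ge c_4A\sqrt N\,T .
$$
By (17), $\lambda\le\omega/(A\sqrt N)$. For $A\ge2/c_\eta$, it follows that
$$
\langle u,\bar Xw\rangle-\lambda\|w\|_1\ge BT\omega,\qquad B:=c_\eta c_4A/2 . \tag{18}
$$

*Step 2: the next iterate overshoots.* The point $\beta'$ minimizes over $\Omega$ the function
$$
z\mapsto\tfrac v2\|z\|_2^2-\langle v\beta-\nabla\mathcal Q_\lambda(\beta),z\rangle-\langle u,\bar Xz\rangle+\mathcal H_\lambda(z).
$$
Compare $\beta'$ with $z=(R/T)w$, where $0<R\le T$. We have $\|v\beta-\nabla\mathcal Q_\lambda(\beta)\|_2\le(v+\mu)\|\beta\|_2$, $\mathcal H_\lambda(\beta')\ge0$, and $\mathcal H_\lambda(z)\le\lambda\|z\|_1+\mu R^2/2$. By (18) and Young's inequality,
$$
\langle u,\bar X\beta'\rangle\ge BR\omega+\tfrac v4\|\beta'\|_2^2-C_5\big(R^2+\|\beta\|_2^2\big).
$$
Take $R=\min\{T,B\omega/(4C_5)\}$, so that $C_5R^2\le BR\omega/4$. For large $A$ we have $R\ge\min\{T,\omega\}$, and then (16) and (17) give $\|\beta\|_2^2\le CR\omega$. Increasing $A$ if necessary,
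$$
\langle u,\bar X\beta'\rangle\ge\tfrac12BR\omega+\tfrac v4\|\beta'\|_2^2\ge cB\omega\big(\|\beta'\|_2+D\big).
$$
If $R=T$, the last inequality follows from (16) and $T\ge D/2$. Otherwise it follows from the arithmetic–geometric mean inequality and $\omega\ge D/2$.

For large $A$, we conclude that
$$
\langle u,u^{t+1}\rangle\le4D\omega-\langle u,\bar X\beta'\rangle\le-\omega\big(\|\beta'\|_2+D\big).
$$
By the Cauchy–Schwarz inequality, (17) holds at time $t+1$. This completes the induction and proves the assertions about the residuals.

*Step 3: no iterate is accurate.* The initial error is at least $D$. Suppose that $\|\beta'-\beta^*\|_2\le D/2$ at some step. Then $\|\beta'\|_2\le3D\le6\omega$, and some coordinate satisfies $|\beta_i'|\ge D/2$. Equation (6) at that coordinate, with $\|\bar X_i\|_2\le2$ and (17), gives
$$
\Lambda h_\lambda'(D/2)\le C\omega .
$$
All but at most $37x^2$ indices $j$ satisfy both $|\beta_j|\le\omega/x$ and $|\beta_j'|\le D/(2x)$. For these indices, (5) and $D/(2x)\ge\lambda$ give
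$$
\Lambda|\xi_j|\le\Lambda h_\lambda'\big(D/(2x)\big)\le Cx^{1-p}\omega .
$$
Equation (6) then yields
$$
|\langle\bar X_j,u\rangle|\le C\omega/x+Cx^{1-p}\omega\le\frac{C\omega}{A\sqrt N}.
$$
Since $37x^2=o(n^\eta)$, this contradicts Lemma 2(b) for large $A$. ∎

## References

Baraniuk, R., Davenport, M., DeVore, R., Wakin, M., 2008. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28, 253–263.

Bruer, J.J., Tropp, J.A., Cevher, V., Becker, S.R., 2014. Time–data tradeoffs by aggressive smoothing. *Advances in Neural Information Processing Systems* 27.

Fan, J., Li, R., 2001. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.

Feng, L., Zhang, C.-H., 2019. Sorted concave penalized regression. *Ann. Statist.* 47, 3069–3098.

Foucart, S., Pajor, A., Rauhut, H., Ullrich, T., 2010. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity* 26, 629–640.

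Lai, M.-J., Yin, W., 2013. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.* 6, 1059–1091.

Li, X., Wu, D., Li, C., Wang, J., Yao, J.-C., 2019. Sparse recovery via nonconvex regularized $M$-estimators over $\ell_q$-balls. arXiv:1911.08061.

Loh, P.-L., Wainwright, M.J., 2015. Regularized $M$-estimators with nonconvexity: statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* 16, 559–616.

Negahban, S.N., Ravikumar, P., Wainwright, M.J., Yu, B., 2012. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statist. Sci.* 27, 538–557.

Niu, Y.-S., 2026. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926.

Oymak, S., Recht, B., Soltanolkotabi, M., 2018. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64, 4129–4158.

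Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57, 6976–6994.

Schechtman, G., 1989. A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, Springer, 274–277.

Vershynin, R., 2018. *High-Dimensional Probability*. Cambridge University Press.

Wang, Z., Liu, H., Zhang, T., 2014. Optimal computational and statistical rates of convergence for sparse nonconvex learning problems. *Ann. Statist.* 42, 2164–2201.

Wojtaszczyk, P., 2010. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10, 1–13.

Zhang, C.-H., 2010. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38, 894–942.

Zhang, Y., Wainwright, M.J., Jordan, M.I., 2017. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable $M$-estimators. *Electron. J. Stat.* 11, 752–799.
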